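# How Many Heads Does Specialized Knowledge Need? Exact Limits of Two-Stage Learning in Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Li, Liu and Teng model specialized knowledge by three points $z,z\pm\zeta\in\mathbb R^d$, and state that ReLU attention fits them with a loss exponentially small in the weight norm. Their points are the same in every prompt. We determine how far such a guarantee can go when the directions are redrawn for each prompt. Our model is one attention layer whose values are labels and whose heads may carry either sign, with $z\perp\zeta$, $\|z\|=1$ and $\|\zeta\|=r\le1/(12d)$.

In the long-prompt limit, solving every task takes exactly $2\mu(d)+1$ ReLU heads, where $\mu(d)$ is the least number of skew-symmetric forms that vanish together on no plane. This count is $4d-O(\log d)$, and it meets the linear-algebra bound $2d-1$ only for $d=2,4,8$. For sufficiently long prompts it is also the exact threshold for exponentially small population loss. With $H\le2^{\lceil\log_2d\rceil+1}-2$ heads and total norm $B\ge 2d/r$, the best loss is $(rB/d)^{-\lfloor(H-1)/2\rfloor}$, up to logarithms and constants depending on $H$. These lower bounds hold for all weights. The upper bounds are constructions, and we do not claim that gradient descent finds them.

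**Index Terms:** In-context learning, feature-level two-stage learning, head complexity, nonsingular bilinear maps.

## I. Introduction

Language models often acquire syntax before semantics. Gong et al. [1] propose a mathematical account of this order. They split each token into a linearly separable *elementary* component $\mathcal P$ and a *specialized* component $\mathcal Q$, in which a positive point $z$ lies between two negative points $z\pm\zeta$. Their theorems state that one ReLU attention layer first learns $\mathcal P$ and then drives the loss on $\mathcal Q$ to $\exp(-d^{9/8}\log d)$, with weights of norm about $d^{9/8}\log d$. A corollary associates the second stage with a large trace.

Their data have the format of in-context learning (ICL), but every prompt carries the same task. In ICL as formulated by Garg et al. [3], each prompt has its own task. The natural strengthening of [1] therefore raises the following question.

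> **The key question:** When every prompt has its own $z$ and $\zeta$, what does one attention layer need in order to reach an exponentially small loss on specialized knowledge?

We answer this for the attention mechanism of [1], allowing several signed heads and assuming $r\le1/(12d)$.

The elementary component remains easy: for long prompts, one head solves every task (Theorem 1). The specialized loss, however, stays near $\log2$ under population gradient descent with the hyperparameters of [1] and $o(1/r)$ heads (Theorem 2).

Our main result is the exact number of heads that solve every specialized task in the long-prompt limit (Theorem 3). For both ReLU and softmax attention, this number is given by an invariant of real bilinear maps. Some values follow.

| $d$ | 2 | 3–4 | 5–8 | 9–10 | 17–18 | large $d$ |
|---|---|---|---|---|---|---|
| ReLU heads | 3 | 7 | 15 | 31 | 63 | $4d-O(\log d)$ |
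| Softmax heads | 2 | 4 | 8 | 16 | 32 | $2d-O(\log d)$ |

The construction for $d=8$ uses the octonions, and the jump at $d=9$ is topological.

This worst-case count also governs the average loss on long prompts (Theorem 4). Below the ReLU threshold, the best loss decays only polynomially in the weight norm. At the threshold it becomes exponential. For example, when $d=8$ the exponent is $1$ for three heads and rises by one with every two further heads. It is $6$ for fourteen heads, and the fifteenth head gives exponential decay.

Finally, with at most $1/(10r)$ ReLU heads, specialized knowledge must be carried by the skew-symmetric parts of the weights, which the trace does not see (Corollary 1).

*Organization.* Section II reviews earlier work, Section III defines the model, Section IV states the results and Section V concludes. The Appendix contains the proofs.

## II. Related Work

*Optimization under ICL Regimes.* The distributions $\mathcal P$ and $\mathcal Q$ come from Li, Wei and Ma [2], and were moved to attention in [1]. Both papers treat one fixed task. With redrawn tasks, convergence is known for problems with a linear solution, such as regression [4] and Gaussian mixtures [5]. In $\mathcal Q$ the two classes have the same mean.

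*Head Complexity.* Sanford et al. [6] bound the size of an attention layer through communication complexity. Tesfaye et al. [7] separate one head from two, and van Doornmalen et al. [8] do so in the presence of an output MLP. The closest exact result we know is that $k$-bit parity needs exactly $k$ softmax heads [9]. Its proof bounds the degree of a polynomial on the Boolean cube. Our prompts contain only three distinct specialized tokens, and the obstruction lies in the topology of the family of tasks.

*Skew-Symmetric Attention.* O'Desky [10] studies the symmetric and skew parts of attention heads. Ott [11] proves that minimizers of a simplified weight-tied ICL loss have a nonzero skew part. We show, in our model, how large the skew parts must be and how many are needed.

*Nonsingular Bilinear Maps.* Their study goes back to Hopf and Stiefel; see [12]. Related topological arguments bound the number of measurements in quantum tomography [13] and phase retrieval [14]. The algebraic and topological facts in Lemma 4 are classical. Our contribution is the exact reduction from attention to these maps, together with the resulting loss law.

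## III. Problem Setup

*Notations.* Let $d\ge2$ and $\bar d=2^{\lceil\log_2d\rceil}$, so that $d\le\bar d\le2d-2$. Write $\sigma(x)=x_+=\max\{x,0\}$ and $\ell(x)=\log(1+e^{-x})$. The skew part of a matrix $V$ is $(V-V^\top)/2$. The symbol $\lesssim_H$ hides a constant depending only on $H$, and likewise for other subscripts.

A *plane* is a two-dimensional linear subspace. For a skew matrix $A$ and a plane $\Pi$ with orthonormal basis $(z,v)$, put
$$A[\Pi]=|v^\top Az|.$$
This does not depend on the basis. We use two invariants.

- $\mu(d)$ is the least number of skew matrices $A_k\in\mathbb R^{d\times d}$ such that $\max_kA_k[\Pi]>0$ for every plane $\Pi$.
- $d\#d$ is the least size of a *nonsingular* family $V_k\in\mathbb R^{d\times d}$. This means that $x^\top V_kx'=0$ for all $k$ forces $x=0$ or $x'=0$.

### A. Disentangled Feature Structure

For each prompt we draw, independently and uniformly, a unit vector $w$ and an orthonormal pair $(z,v)$. Set $\zeta=rv$ and $z_s=z+s\zeta$ for $s\in\{-1,0,1\}$. Given the task, tokens are distributed as in [1].

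- **Component $\mathcal P$.** Draw $e\sim\mathcal N(0,I/d)$. The label is $y=\operatorname{sign}\langle w,e\rangle$ and the feature is $yw/\sqrt d+e$.
- **Component $\mathcal Q$.** The feature is $z_0$ if $y=1$, and is uniform on $\{z_{-1},z_1\}$ if $y=-1$.

A prompt has $L$ independent labeled tokens $(x_{i,1},x_{i,2},y_i)$ and an independent query $(q_1,q_2)$ with hidden label $y$.

### B. One-Layer Transformer Architecture

The output is $h+g$, where
$$h=\frac1L\sum_{i=1}^Ly_i\,\sigma(x_{i,1}^\top Wq_1),\qquad g=\sum_{k=1}^H\frac{c_k}L\sum_{i=1}^Ly_i\,\sigma(x_{i,2}^\top V_kq_2).$$
Here $c_k\in\{\pm1\}$, and we call head $k$ positive or negative accordingly. By homogeneity this covers all real coefficients. Up to a scalar absorbed into the weights, [1] is the case $H=1$, $c_1=1$. As there, the model has no biases and no token normalization.

Let $\bar h,\bar g$ be the expectations of $h,g$ given the task and the query. They define the long-prompt limit $L=\infty$. The *margin* $M_s$ is the value of $y\bar g$ at the query $z_s$. A network *solves every task* if $M_s>0$ for all $(z,v)$ and all $s$.

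Multiplying all labels of a prompt by a random sign leaves these margins unchanged. In that variant the query alone carries no information about its label.

### C. Training Procedure

The component losses are the population losses $K^1=\mathbb E\,\ell(yh)$ and $K^2=\mathbb E\,\ell(yg)$. Define
$$K^\star(H,B)=\inf\Big\{K^2:\ \textstyle\sum_{k=1}^H\|V_k\|_F\le B,\ c_k\in\{\pm1\}\Big\}.$$

Only Theorem 2 concerns an algorithm, namely the population version of the update in [1]:
$$V_{k,t+1}=(1-\eta_t\lambda)V_{k,t}-\eta_t\big(\nabla_{V_k}\mathbb E\,\ell(y(h+g))+\xi_{k,t}\big).\tag{1}$$
Here $\eta_t,\lambda\ge0$ and $\eta_t\lambda\le1$, and $\sigma'(0)\in[0,1]$ is fixed. The noise $\xi_{k,t}$ and the evolution of $W$ are arbitrary. Following [1], [2], the *noise weight* $\widetilde V_{k,t}$ starts at $V_{k,0}$ and obeys (1) without the gradient term.

## IV. Limits of Two-Stage Learning

**Assumption 1.** Throughout, $0<r\le1/(12d)$.

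The choice $r=d^{-9/4}$ in [1] satisfies this for $d\ge8$.

### A. Elementary Stage

**Theorem 1.**

**(a.1)** If $W=\beta I$ with $\beta>0$, then $y\bar h\ge\operatorname{Tr}(W)/(2d^2)$ for every task and query.

**(a.2)** For every $W$ and $L$, we have $K^1\ge\ell\big(2\operatorname{Tr}(W)_+/d^2\big)$.

**Theorem 2.** Let $A_k$ be the skew part of $V_k$. For every $H$ and $L$, the following hold.

**(b.1)** All weights satisfy
$$K^2\ge\log2-Hr-\frac rd\sum_k\|A_k\|_F.$$

**(b.2)** After $t$ steps of (1),
$$K^2\ge\log2-Hr-\frac rd\sum_k\|\widetilde V_{k,t}\|_F-\frac{3Hr^2}{d^2}\min\Big\{\sum_{j<t}\eta_j,\ \frac1\lambda\Big\}.$$

*Messages Behind Theorems 1 and 2.* For long prompts, one head suffices for elementary knowledge, and its trace controls the attainable loss. For specialized knowledge, $o(1/r)$ symmetric heads are useless however large they are.

With the parameters of [1], namely $r=d^{-9/4}$, $\lambda=d^{-5/2}$ and $\|\widetilde V_{k,t}\|_F=O(\sqrt d)$, statement (b.2) reads $K^2\ge\log2-O(Hr)$ for every learning rate schedule.

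*Proof Sketch.* The symmetry of $\mathcal P$ makes $\bar h$ linear in $W$. On $\mathcal Q$, a head responds only when its scores change sign between $z_{-1}$ and $z_1$. For a symmetric matrix this has probability $O(r)$ within every plane. See Appendix B.

### B. Specialized Stage

**Theorem 3.** Let $L=\infty$. The least number of heads that solves every task is:

**(c.1)** exactly $2\mu(d)+1$ for the ReLU network $g$;

**(c.2)** exactly $\mu(d)$ if the signed sum is replaced by an arbitrary function of the ReLU head outputs;

**(c.3)** exactly $d\#d$ if each head uses softmax weights over the labeled tokens and the $c_k$ are arbitrary reals.

The counts in (c.1) and (c.3) have the following respective properties.

- They are $4d-O(\log d)$ and $2d-O(\log d)$.
- They are at least $2\bar d-1$ and $\bar d$, with equality for $d\le10$ and for $d\in\{2^j+1,2^j+2\}$.
- They equal $2d-1$ and $d$ if and only if $d\in\{2,4,8\}$.

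*Messages Behind Theorem 3.* Although each specialized task has only three points, the number of heads grows linearly with $d$. Counting dimensions explains only half of the leading term. Statement (c.2) shows that a nonlinear readout of the heads saves only a factor of about two.

*Proof Sketch.* In every plane, the query $z_0$ needs a negative head whose skew part is nonzero there. The query $z_1$ needs two such positive heads, one for each side on which its neighbors can lie. This forces $\mu(d)$ negative heads and $\mu(d)+1$ positive ones. Conversely, skew matrices that sum to zero, each shifted by a multiple of the identity, cover both sides. See Appendix C.

**Theorem 4.** Let $R=rB/d\ge2$, $m=\lfloor(H-1)/2\rfloor$ and $B^2\le L\le\infty$. For the ReLU network $g$, the following hold.

**(d.1)** If $H\le2\bar d-2$, then
$$R^{-m}\ \lesssim_H\ K^\star(H,B)\ \lesssim_H\ \Big(\frac{\log R}R\Big)^m.$$

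**(d.2)** If $H\le2\mu(d)$, then $K^\star(H,B)\gtrsim_dR^{-(2d-4)}$. If $H\ge2\mu(d)+1$, then $K^\star(H,B)\le e^{2-\delta_dR}$, where $\delta_d>0$ depends only on $d$.

**(d.3)** For every $H$, $K^\star(H,B)\ge\frac12e^{-R}$. There is an absolute constant $C$ such that $K^\star(H,B)\le e^{2-R/728}$ whenever $H\ge Cd$.

The lower bounds hold for every $L\ge1$.

*Messages Behind Theorem 4.* By (d.2), a loss exponentially small in the norm is possible exactly from $2\mu(d)+1$ heads onward. By (d.1), two heads leave a constant loss, while three give a loss of about $d/(rB)$. By (d.3), $O(d)$ heads attain the best exponential rate up to an absolute constant.

When $\mu(d)=\bar d-1$, as for $d\le10$, the range in (d.1) covers every $H$ below the threshold. Otherwise we leave the polynomial exponent undetermined for $2\bar d-1\le H\le2\mu(d)$.

*Proof Sketch.* Small margins occur on planes where $m$ particular skew forms nearly vanish. Topology places a common zero on every rotated copy of a fixed $m$-dimensional set of planes. Averaging over rotations then gives probability of order at least $R^{-m}$. Gaussian skew forms give the upper bound. See Appendix D.

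*Remark.* We use none of the theorems of [1]. In fact, identity (2) below shows that a single positive head has $M_0\le0$. Its population loss is thus at least $\frac12\log2$ even on a fixed task, so the population analogue of [1, Theorem 3(c.2)] fails in the original model. This is why we allow signed heads.

### C. Extensions in Spectral Characteristics of Attention Weights

**Corollary 1.** Let $L=\infty$ and $0<\varepsilon\le1/4$.

**(a)** If $Hr\le1/10$ and $K^2\le1/2$, then the skew parts satisfy $\sum_k\|A_k\|_F\ge d/(11r)$.

**(b)** Three heads reach $K^2\le\varepsilon$ with matrices whose eigenvalues all have real part $0$ or $4\log(2/\varepsilon)$. If $d>48$, every $W$ with $K^1\le\varepsilon$ satisfies $\operatorname{Tr}(W)>\sum_k|\operatorname{Tr}(V_k)|$ for these heads.

*Messages Behind Corollary 1.* Specialized knowledge does require large weights, as [1] suggests. With redrawn tasks, however, the large component of the spectrum can be purely imaginary, and both components can be fitted without the trace reversal of [1, Corollary 1]. The proof is in Appendix E.

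## V. Conclusion

Once tasks vary between prompts, the three-point feature of [1] becomes a problem about skew forms on planes. Under Assumption 1 and for long prompts, this reduction gives the exact number of heads needed for exponentially small loss. It also gives the exact polynomial exponent for $H\le2\bar d-2$. Whether gradient descent with weaker regularization finds these solutions from random initialization remains open.

## Appendix: Proofs for Theorems and Corollary

### A. Basic Identities and Lemmas

Let $\Pi=\operatorname{span}(z,v)$. Given $\Pi$, the pair $(z,v)$ is a uniform orthonormal basis of it. Define
$$T_s(V)=\big(|\zeta^\top Vz_s|-|z^\top Vz_s|\big)_+.$$
For real $p,b$ we have
$$\tfrac12\sigma(p)-\tfrac14\sigma(p+b)-\tfrac14\sigma(p-b)=-\tfrac14(|b|-|p|)_+.$$
So for $L=\infty$, a head with matrix $V$ outputs $-T_s(V)/4$ on the query $z_s$, before multiplication by its sign. Hence
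$$M_0=-\frac14\sum_kc_kT_0(V_k),\qquad M_{\pm1}=\frac14\sum_kc_kT_{\pm1}(V_k).\tag{2}$$
Also,
$$T_s(V)>0\iff(z_1^\top Vz_s)(z_{-1}^\top Vz_s)<0.\tag{3}$$
Averaging first over $v$ and then over $z$ gives
$$\mathbb E(v^\top Vz)^2\le\frac{\|V\|_F^2}{d(d-1)}\le\frac{2\|V\|_F^2}{d^2}.\tag{4}$$

Given the task and query, $g$ is an average of $L$ independent terms. They are bounded in absolute value by $2B$ if $\sum_k\|V_k\|_F\le B$. Jensen's inequality, $\ell(x)\le e^{-x}$ and Hoeffding's lemma give
$$\mathbb E\,\ell(M_s)\ \le\ K^2\ \le\ e^{2B^2/L}\,\mathbb E\,e^{-M_s}.\tag{5}$$
The expectations here include the query type $s$.

**Lemma 1.** Let $V$ have skew part $A$, and fix any plane $\Pi$. With probability at least $1-4r/\pi$ given $\Pi$, we have $T_s(V)\le2rA[\Pi]$ for all three $s$.

*Proof.* Put $S=V-A$. Since $|\zeta^\top Az_s|$ and $|z^\top Az_s|$ are at most $rA[\Pi]$, we have $T_s(V)\le T_s(S)+2rA[\Pi]$.

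In suitable linear coordinates $(p_1,p_2)$ on $\Pi$, the symmetric form $S$ is either $\lambda_1p_1p_1'+\lambda_2p_2p_2'$ with $\lambda_1\lambda_2\ge0$, or $p_1p_2'+p_2p_1'$. Suppose the segment $[z_{-1},z_1]$ misses both coordinate axes. Each coordinate then has constant sign on it, so the form cannot take both signs on pairs of its points. By (3), $T_s(S)=0$ for all $s$.

The segment subtends the angle $2\arctan r$. It therefore meets each axis with probability at most $2r/\pi$. ∎

**Lemma 2 (from heads to forms).** Suppose $Hr\le1/3$. Let $m=\lfloor(H-1)/2\rfloor$, and let $A_k$ be the skew part of $V_k$. There are a set $J$ of at most $m$ heads and a type $s\in\{0,1\}$ such that, for every plane $\Pi$,
$$\Pr\Big(M_s\le\frac r2\sum_{k\in J}A_k[\Pi]\ \Big|\ \Pi\Big)\ge\frac14.$$
Consequently,
$$K^2\ge\frac1{16}\,\mathbb E\,\ell\Big(\frac r2\sum_{k\in J}A_k[\Pi]\Big).\tag{6}$$

*Proof.* For any $m$ heads, the conclusion of Lemma 1 holds simultaneously except with probability $4mr/\pi\le2/(3\pi)<1/4$. If there are at most $m$ negative heads, let $J$ consist of them, take $s=0$ and apply (2).

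Otherwise there are at most $m+1$ positive heads, because $H\le2m+2$. Take $s=1$. If there are no positive heads, then $M_1\le0$ and $J=\emptyset$ works. If there are some, set one aside, call its matrix $V$, and let $J$ contain the rest. By (2) and a union bound, it suffices to show that $\Pr(T_1(V)>0\mid\Pi)\le1/2$.

Reflect the basis $(z,v)$ in the line through $z_1$. This is right multiplication of the basis by a fixed element of $O(2)$, so it preserves the conditional distribution. It fixes $z_1$ and sends $z_{-1}$ to a point $z_{-1}'$ with
$$z_{-1}+z_{-1}'=2\,\frac{1-r^2}{1+r^2}\,z_1.$$
The coefficient is positive. So $z_{-1}^\top Vz_1$ and $z_{-1}'^\top Vz_1$ cannot both have sign strictly opposite to that of $z_1^\top Vz_1$. By (3), $T_1(V)$ vanishes on at least one of the two tasks, as required.

Finally, (6) follows from (5), since each query type has probability at least $1/4$. ∎

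**Lemma 3 (from forms to heads).** Let $A_1,\dots,A_m$ be skew, with $m\ge1$. Let $a>0$ and $A_0=-\sum_{k\ge1}A_k$. Take

- positive heads $aI+A_k$ for $0\le k\le m$, and
- negative heads $2A_k$ for $1\le k\le m$.

Their total norm is at most $(m+1)a\sqrt d+4\sum_{k\ge1}\|A_k\|_F$. All margins are nonnegative on every task. All three margins are at least $a/4$ whenever $r\max_{k\ge1}A_k[\Pi]\ge ma$.

*Proof.* The norm bound is the triangle inequality. Put $b_k=\zeta^\top A_kz$, so that $\sum_{k=0}^mb_k=0$. Direct calculation gives
$$T_s(aI+A_k)=\big(|b_k+sar^2|-|a-sb_k|\big)_+,\qquad T_0(2A_k)=2|b_k|,\qquad T_{\pm1}(2A_k)=0.$$
Since $|b_0|\le\sum_{k\ge1}|b_k|$,
$$4M_0=2\sum_{k=1}^m|b_k|-\sum_{k=0}^m(|b_k|-a)_+\ \ge\ \sum_{k=0}^m\min\{|b_k|,a\}.$$
This proves both claims for $s=0$.

For $s=\pm1$, we have $4M_s=\sum_{k=0}^mT_s(aI+A_k)\ge0$. Suppose $\max_k|b_k|\ge ma$. The $m+1$ numbers $sb_k$ sum to zero, so one of them is at least $a$. Its head contributes
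$$(sb_k+ar^2)-(sb_k-a)\ge a.\qquad∎$$

Let $\mathrm{Gr}$ be the manifold of planes in $\mathbb R^d$, which has dimension $2d-4$. A skew matrix defines a section of the line bundle with fibre $\Lambda^2\Pi^*$. Let $\omega\in H^1(\mathrm{Gr};\mathbb F_2)$ be the first Stiefel–Whitney class of this bundle.

**Lemma 4 (classical).**

1. $\omega^{\bar d-2}\ne0$.
2. $\bar d\le d\#d\le\mu(d)+1\le2d-2$.
3. $\mu(d)=\bar d-1$ for $d\le10$ and for $d\in\{2^j+1,2^j+2\}$.
4. $d\#d=d$ only if $d\in\{2,4,8\}$, and $d\#d\ge2d-O(\log d)$.

*Proof.* (1) This is in [15]; we recall a short argument. The mod 2 cohomology of $\mathbb{RP}^{d-1}\times\mathbb{RP}^{d-1}$ is $\mathbb F_2[u_1,u_2]/(u_1^d,u_2^d)$. In it $(u_1+u_2)^{\bar d-1}\ne0$, because all its binomial coefficients are odd and $u_1^{d-1}u_2^{\bar d-d}\ne0$.

Pairs of orthogonal lines form a hypersurface $X$ that is Poincaré dual to $u_1+u_2$. The span map $X\to\mathrm{Gr}$ pulls $\omega$ back to $(u_1+u_2)|_X$. The pullback of $\omega^{\bar d-2}$ therefore pushes forward to $(u_1+u_2)^{\bar d-1}\ne0$.

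(2) A nonsingular family of size $n$ gives a nowhere-zero section of $n$ copies of the line bundle with class $u_1+u_2$. Hence $(u_1+u_2)^n=0$ and $n\ge\bar d$. This is the Hopf–Stiefel bound.

Adding $I$ to a family that attains $\mu(d)$ makes it nonsingular, so $d\#d\le\mu(d)+1$.

For the last inequality, identify $\mathbb R^d$ with the polynomials of degree less than $d$. The Wronskian $pq'-p'q$ is skew and has $2d-3$ coefficients. It vanishes only when $p$ and $q$ are dependent.

(3) For even $d\ge4$, use the complex Wronskian on $\mathbb C^{d/2}$ together with the imaginary part of the Hermitian product. These $2(d-3)+1$ real skew forms vanish together only on pairs that are dependent over $\mathbb R$. So $\mu(d)\le2d-5$. With (2), this settles $d=2^j+1$ and $d=2^j+2$.

The octonion map $\operatorname{Im}(p\bar q)$ gives $\mu(8)\le7$; compare [16]. Since $\mu$ is nondecreasing, the remaining cases $d=7,8$ follow.

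(4) A nonsingular family of size $d$ defines a real division algebra. These exist only in dimensions $1,2,4,8$ [17].

A nonsingular family of size $n+1$, with $n\ge d$, yields an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^n$ [18]. Adding a zero matrix, we may take $n=d\#d$. By Davis [19], $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ counts the ones in the binary expansion of $j$. For large $d$, take $j=\lfloor d/2\rfloor-\lceil\log_2d\rceil$. This projective space lies inside $\mathbb{RP}^{d-1}$, so
$$d\#d>4j-2\alpha(j)=2d-O(\log d).\qquad∎$$

**Lemma 5 (planes where all forms are small).** Let $m\le\bar d-2$ and $0<\rho\le1$. For all skew $A_1,\dots,A_m$ and a uniform plane $\Pi$,
$$\Pr\Big(\sum_kA_k[\Pi]\le\frac\rho d\sum_k\|A_k\|_F\Big)\gtrsim_m\rho^m.$$

*Proof.* The case $m=0$ is trivial.

*Step 1: a constant depending on $d$.* We show that
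$$\Pr\big(A_k[\Pi]\le\rho\|A_k\|_F\text{ for all }k\big)\gtrsim_{d,m}\rho^m.\tag{7}$$
Let $Z$ be the $m$-skeleton of a smooth triangulation of $\mathrm{Gr}$. Restriction to $Z$ is injective on $H^m$, so $\omega^m|_Z\ne0$ by Lemma 4. This is the top Stiefel–Whitney class of $m$ copies of our line bundle. Hence any $m$ skew forms have a common zero on $Z$.

The function $A[\cdot]$ is Lipschitz with constant $O_d(\|A\|_F)$, and $Z$ is a finite union of smooth simplices of dimension at most $m$. So $Z$ has a net $\Pi_1,\dots,\Pi_N$, with $N\lesssim_{d,m}\rho^{-m}$, having the following property: for any $m$ skew forms, some $\Pi_i$ satisfies all the inequalities in (7).

Apply this to the forms $O^\top A_kO$. For every orthogonal $O$, some $O\Pi_i$ satisfies the inequalities for the $A_k$. When $O$ is Haar distributed, each $O\Pi_i$ is uniform. By a union bound, the probability in (7) is at least $1/N$.

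*Step 2: removing the dependence on $d$.* Let $n=\min\{d,m+2\}$, so that $m\le\bar n-2$. Generate $\Pi$ by choosing a uniform $n$-dimensional subspace $U$ and then a uniform plane inside $U$.

By (4), $\mathbb E\|A_k|_U\|_F^2\le2n^2\|A_k\|_F^2/d^2$. So with probability at least $1/2$,
$$\sum_k\|A_k|_U\|_F\le\frac{3n}d\sum_k\|A_k\|_F.$$
On this event, apply (7) inside $U$ with $\rho/(3n)$ in place of $\rho$. Since $n\le m+2$, all constants depend only on $m$. ∎

### B. Proofs for the Elementary Stage: Theorems 1 and 2

*Theorem 1.* Given $w$, the pairs $(x,y)$ and $(-x,-y)$ from $\mathcal P$ have the same law. Moreover $\mathbb E[yx\mid w]=\kappa w$, where $\kappa=(1+\sqrt{2/\pi})/\sqrt d$. Writing $\sigma(p)=(p+|p|)/2$, the even part cancels, and
$$\bar h=\frac\kappa2\,w^\top Wq_1.$$
Since $yw^\top q_1\ge1/\sqrt d$, (a.1) follows. Also $\mathbb E[yh]=\kappa^2\operatorname{Tr}(W)/(2d)$ and $\kappa^2\le4/d$, so Jensen's inequality gives (a.2). ∎

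*Theorem 2.* By Lemma 1 and (2), all three margins are at most $\frac r2\sum_kA_k[\Pi]$, except with probability $4Hr/\pi$. Use $\ell(x)\ge\log2-x/2$ on the good event and $\ell\ge0$ elsewhere. By (5),
$$K^2\ge\Big(1-\frac{4Hr}\pi\Big)\log2-\frac r4\sum_k\mathbb EA_k[\Pi].$$
Now (4) and $4\log2<\pi$ give (b.1).

For (b.2), let $D$ be skew with $\|D\|_F=1$. The gradient in (1) is an average of matrices $z_jz_s^\top$ with coefficients in $[-1,1]$, and $|z_j^\top Dz_s|\le2rD[\Pi]$. By (4), the inner product of the gradient with $D$ is at most $3r/d$. So the skew part of the gradient has norm at most $3r/d$.

The skew part of $V_{k,t}-\widetilde V_{k,t}$ therefore has norm at most
$$\frac{3r}d\sum_{j<t}\eta_j\prod_{j<i<t}(1-\eta_i\lambda)\le\frac{3r}d\min\Big\{\sum_{j<t}\eta_j,\frac1\lambda\Big\}.$$
Substituting into (b.1) finishes the proof. ∎

### C. Proof for the Specialized Stage: Theorem 3

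*(c.1).* Suppose $H\le2\mu(d)$. By Lemma 4, $H\le4d-6$, so $Hr\le1/3$ and Lemma 2 applies. Its set $J$ has fewer than $\mu(d)$ elements, so the corresponding skew parts vanish together on some plane. By Lemma 2, some task in that plane has a nonpositive margin.

Conversely, take forms $A_1,\dots,A_m$ that attain $m=\mu(d)$. By compactness, $\delta=\min_\Pi\max_kA_k[\Pi]>0$. Lemma 3 with $a=r\delta/m$ solves every task with $2m+1$ heads.

*(c.2).* If $H<\mu(d)$, all skew parts vanish on some plane. Since $4Hr/\pi<1$, Lemma 1 gives a task on which every head outputs zero for all three queries. No readout can separate these queries.

Conversely, use forms that attain $\mu(d)$ as the heads. All outputs vanish on $z_{\pm1}$, and at least one is nonzero on $z_0$.

*(c.3).* Put $b=\zeta^\top Vz_s$. A softmax head with matrix $V$ outputs
$$\frac{\frac12-\frac14e^b-\frac14e^{-b}}{\frac12+\frac14e^b+\frac14e^{-b}}=-\tanh^2(b/2).$$
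Suppose every task is solved. The query $z_0$ requires, for every orthonormal pair $(z,v)$, a head with $c_k<0$ and $v^\top V_kz\ne0$. So the negative heads together with $I$ form a nonsingular family. The query $z_1$ requires at least one positive head. Hence $H\ge d\#d$.

Conversely, take a nonsingular family of size $H=d\#d$. Its span contains an invertible matrix, by the following argument of Flanders [20]. Let $V$ have the maximal rank $p$ in the span, and suppose $p<d$. Change bases on both sides so that $V=\operatorname{diag}(I_p,0)$. For each $k$, the leading minor of order $p+1$ of $V+\theta V_k$ vanishes identically in $\theta$. Its linear coefficient is $(V_k)_{p+1,p+1}$. So this entry is zero for all $k$, contradicting nonsingularity.

After changing the basis of the span and multiplying by an inverse, we may assume $V_1=I$. Set $c_1=1$ and $c_k=-\theta$ for $k\ge2$, where $0<\theta<\tanh^2(r^2/2)/H$. Since $\zeta^\top z=0$, nonsingularity gives
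$$M_0=\theta\sum_{k\ge2}\tanh^2(\zeta^\top V_kz/2)>0.$$
Also $M_{\pm1}\ge\tanh^2(r^2/2)-H\theta>0$.

The numerical statements follow from Lemma 4. ∎

### D. Proof for the Specialized Stage: Theorem 4

Unused heads can be set to zero. For the upper bounds, (5) gives $K^2\le e^2\,\mathbb E\,e^{-M_s}$.

Let $G_1,G_2,\dots$ be independent skew matrices with independent standard Gaussian entries above the diagonal. Then $\mathbb E\|G_k\|_F\le d$. For each fixed orthonormal pair $(z,v)$, the numbers $v^\top G_kz$ are independent standard Gaussians.

*(d.1), lower bound.* Here $m\le\bar d-2$ and $Hr\le1/3$. Apply Lemma 5 with $\rho=1/R$ to the forms indexed by $J$ in Lemma 2, padded with zeros if necessary. With probability $\gtrsim_HR^{-m}$, the argument of $\ell$ in (6) is at most $1/2$. This proves the bound.

*(d.1), upper bound.* Zero weights suffice if $m=0$, or if $R$ is bounded in terms of $H$. So assume $m\ge1$ and $R\ge8m(m+1)\log R$. Put
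$$a=4m\log R,\qquad\beta=\frac B{24md}.$$
A standard Gaussian lies in $[-x,x]$ with probability at most $x$. By Fubini's theorem and two applications of Markov's inequality, some realization of the $G_k$ satisfies both
$$\sum_{k\le m}\|G_k\|_F\le3md,\qquad\Pr_\Pi\Big(r\beta\max_{k\le m}G_k[\Pi]<ma\Big)\le3\Big(\frac{96m^3\log R}R\Big)^m.$$
Apply Lemma 3 to the forms $\beta G_k$. Both terms in its norm bound are at most $B/2$. Since $e^{-a/4}=R^{-m}$ and the margins are never negative,
$$K^2\le e^2\Big[R^{-m}+3\Big(\frac{96m^3\log R}R\Big)^m\Big].$$

*(d.2).* If $H\le2\mu(d)$, the forms in (6) vanish together on some plane $\Pi_0$. Within distance $1/R$ of $\Pi_0$, the argument of $\ell$ is $O_d(rB/R)=O_d(1)$. This neighborhood has measure $\gtrsim_dR^{-(2d-4)}$, which gives the lower bound.

For the upper bound, take the $m=\mu(d)$ forms and the constant $\delta$ from the proof of (c.1), normalized so that $\sum_k\|A_k\|_F=1$. Apply Lemma 3 to $\beta A_k$, with $\beta=B/5$ and $a=r\beta\delta/m$. Since $\delta\le1$, the total norm is at most $2r\beta\sqrt d+4\beta\le B$. Since $m\le2d$, every margin is at least $a/4\ge\delta R/40$.

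*(d.3), lower bound.* We have $T_s(V)\le r|v^\top Vz|+r^2\|V\|_F$. So (2), (4) and $r\le1/d$ give $\mathbb E|M_s|\le R$. By (5) and Jensen's inequality, $K^2\ge\ell(R)\ge e^{-R}/2$.

*(d.3), upper bound.* We use Mendelson's small-ball method [21]. Let $\psi(x)=\min\{1,(2|x|-1)_+\}$. This function is 2-Lipschitz, vanishes on $[-\frac12,\frac12]$, and has standard Gaussian mean $\bar\psi>0.3$. Symmetrization and contraction, with independent random signs $\epsilon_k$, give
$$\mathbb E\sup_\Pi\Big|\frac1n\sum_{k\le n}\psi(G_k[\Pi])-\bar\psi\Big|\le\frac8n\,\mathbb E\Big\|\sum_{k\le n}\epsilon_kG_k\Big\|_{\rm op}=O\big(\sqrt{d/n}\big).$$
Choose $n=O(d)$ so that this is at most $0.05$. By Markov's inequality, some realization has both of the following properties:

- $\sum_{k\le n}\|G_k\|_F\le3nd$;
- on every plane, at least $n/7$ indices satisfy $G_k[\Pi]\ge1/2$.

Put $\beta=B/(13nd)$ and $a=r\beta/2$. Apply Lemma 3 with $m=1$ to each $\beta G_k$, and add the $n$ resulting networks. This uses $3n$ heads, with total norm at most $n\beta(r\sqrt d+12d)\le B$. Every margin is at least $(n/7)(a/4)=R/728$. ∎

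### E. Proof for Spectral Characteristics: Corollary 1

Part (a) follows from (b.1), since $\log2-0.6>1/11$.

For (b), fix a nonzero skew matrix $A$, so that $A[\Pi]>0$ almost surely. Put $a=4\log(2/\varepsilon)$ and choose $\beta$ with $\Pr(r\beta A[\Pi]<a)\le\varepsilon/2$. By Lemma 3, the heads $aI\pm\beta A$ and $2\beta A$ give
$$K^2\le e^{-a/4}+\varepsilon/2=\varepsilon.$$
Their eigenvalues have real parts $a$ and $0$, and $\sum_k|\operatorname{Tr}(V_k)|=8d\log(2/\varepsilon)$.

By (a.2), $K^1\le\varepsilon$ forces $\operatorname{Tr}(W)\ge\frac{d^2}2\log\frac1{2\varepsilon}$. For $\varepsilon\le1/4$ we have $\log\frac2\varepsilon\le3\log\frac1{2\varepsilon}$, so the claimed inequality holds when $d>48$. ∎
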